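# How Errors Compound in Automatic Debiasing: The Minimax Rate for Dynamic Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiasing of a dynamic treatment effect learns a nested regression and a recursive Riesz representer in each period. Both recursions pass their errors along, so the resulting guarantee needs a product rate condition for every representer paired with every regression of the same or a later period. We determine how much of this is necessary. For states with bounded transition densities, we find the minimax rate for every fixed horizon and every profile of critical radii of the nuisance classes. Errors interact at second order within a period, at third order between adjacent periods, and at fourth order between more distant periods. The familiar threshold $n^{-1/4}$ thus becomes $n^{-1/6}$ and $n^{-1/8}$, and all three thresholds are sharp. We also show that each nuisance can be learned at its own radius plus the squares of the radii that precede it in the recursion, and we give conditions for efficient inference.

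## 1 Introduction

Chernozhukov, Newey, Singh and Syrgkanis [5] showed how to debias a dynamic treatment effect without modelling propensity scores. The estimand is nested:

$$\theta=\mathbb E[f_1(S_1)],\qquad f_t(S_t)=\mathbb E[f_{t+1}(S_{t+1})\mid S_t,T_t=\tau_t],$$

with the outcome as the response in the last period $M$. The correction uses Riesz representers $a_1,\dots,a_M$, each learned from its predecessor.

Suppose that $a_t$ and $f_t$ belong to classes with critical radii $\delta_t$ and $\epsilon_t$. Corollary 5 of [5] gives the rate $\max_{s\le t}\delta_s$ for $a_t$, and backward regression gives $\max_{u\ge t}\epsilon_u$ for $f_t$. The product rate conditions of debiased machine learning [4, 5] then amount to

$$\delta_s\epsilon_u=o(n^{-1/2})\qquad\text{for all }s\le u .$$

One difficult period spoils all later representers, or all earlier regressions.

We ask whether this compounding belongs to the problem or to the algorithm, and answer by finding the minimax rate. As an illustration, let $a_s$ and $f_u$ have radius $\rho\ge n^{-1/4}$, and let every other radius be at most $n^{-1/4}$.

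| Position of $f_u$ | Minimax rate | Root-$n$ estimation is possible if and only if |
|---|---|---|
| $u<s$ | $n^{-1/2}$ | always |
| $u=s$ | $n^{-1/2}+\rho^2$ | $\rho\lesssim n^{-1/4}$ |
| $u=s+1$ | $n^{-1/2}+\rho^3$ | $\rho\lesssim n^{-1/6}$ |
| $u\ge s+2$ | $n^{-1/2}+\rho^4$ | $\rho\lesssim n^{-1/8}$ |

Theorem 1 covers arbitrary radii and has no logarithmic gap. The estimator keeps the moment function of [5] and changes how the nuisances are learned.

The same-period term is familiar from static problems. There, balancing removes the first-order stochastic error of one learner [2, 8, 10], and refined rates with two learners are known for the partially linear model [7, 11]. If only the errors of given pilot estimates are known, the product rate is optimal [1, 13]. Our model, like the estimation theory of [5], specifies function classes.

In dynamic problems, sequentially doubly robust methods [15, 17] protect regressions from later errors by estimating the propensity scores, for which we have no model. Dynamic balancing [19] treats sparse linear outcome models, and [18] relates recursive estimators built from linear regressions. The efficient moment for Markov models is given in [14]. We know of no earlier result that identifies the third- and fourth-order terms.

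The upper bound builds on defensive forecasting [20] and outcome indistinguishability [6], with the multiplicative updates of [3] and an averaged variational inequality as in [22]. It also uses mistake-bound compression, in the spirit of [9]. The lower bound makes whole trajectories uninformative beyond their individual transitions. A reduction with a similar purpose appears in [12].

The rate is a worst case over classes with given radii, and special classes can be easier [16]. The horizon is fixed. The estimator enumerates nets of the classes and is not computationally efficient.

## 2 Dynamic Treatment Regime with Bounded Densities

We observe $n\ge3$ independent copies of $Z=(S_1,T_1,\dots,S_M,T_M,Y)$, with discrete treatments and $Y\in[0,1]$. Fix a treatment sequence $\tau$ and put $I_t=1\{T_t=\tau_t\}$. Let $S_0$ and $S_{M+1}$ be constants, and let $I_0=1$. Each state space is standard Borel and carries a known probability measure $\nu_t$. Norms are $L^2$ norms for these measures and their products.

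We use the following densities with respect to these measures:

- $\mu_t$ is the density of $\Pr(S_t\in\cdot,\,I_t=1)$, for $1\le t\le M$;
- $k_t$ is the density of $\Pr(S_t\in\cdot,\,S_{t+1}\in\cdot,\,I_t=1)$, for $0\le t<M$;
- $k_M$ is the density of $\mathbb E[YI_M1\{S_M\in\cdot\}]$.

**ASSUMPTION 1 (Bounded Densities).** These densities exist, and $\kappa^{-1}\le\mu_t\le\kappa$ and $0\le k_t\le\kappa$ for a known $\kappa\ge20$.

No smoothness is required. Bounds on transition densities are also used in reinforcement learning [21]. They suit Markov states, but exclude states that carry an exact copy of a continuous past covariate. Remark 1 shows that the bound on $k_t$ cannot be dropped.

Write $\mu_t(h)=\int h\mu_t\,d\nu_t$ and $k_t(u,h)=\iint u(s)h(s')k_t(s,s')\,d\nu_t\,d\nu_{t+1}$. With $a_0=f_{M+1}=1$, the nuisances are defined by

$$\mu_t(uf_t)=k_t(u,f_{t+1}),\qquad \mu_t(a_th)=k_{t-1}(a_{t-1},h)\qquad\text{for all }u,h. \tag{1}$$

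The recursive Riesz representer of [5] is $I_ta_t(S_t)$. The target $\theta=\mathbb E f_1(S_1)$ is the counterfactual mean under the identifying assumptions of [5].

For candidate representers $w$ and regressions $g$, the debiased moment is

$$\psi(Z;w,g)=g_1(S_1)+\sum_{t=1}^M I_tw_t(S_t)\{g_{t+1}(S_{t+1})-g_t(S_t)\},$$

where $g_{M+1}(S_{M+1})$ is read as $Y$. Put $x_t=a_t-w_t$ and $y_t=f_t-g_t$, with $x_0=y_{M+1}=0$. Expanding and using (1) gives the mixed bias identity of [5]:

$$B:=\theta-\mathbb E\psi(Z;w,g)=\sum_{t=1}^M\mu_t(x_ty_t)-\sum_{t=1}^{M-1}k_t(x_t,y_{t+1}). \tag{2}$$

We use the entropy form of the critical radius. Let $\rho_n=\sqrt{\log n/n}$. A class with $L^2$ covering numbers $\mathcal N(\cdot)$ *has radius* $\delta\in[\rho_n,1)$ if

$$\sum_{x\in\{\delta,\delta/2,\delta/4,\dots\},\ x\ge\delta^2}x\sqrt{\log\mathcal N(x)/n}\ \le\ 2\delta^2 . \tag{3}$$

A class with at most $e^{n\delta^2}$ elements has radius $\delta$. By convention every class has radius $1$, so a nuisance may be unrestricted.

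**ASSUMPTION 2 (Nuisance Classes).** There are known classes $\mathcal A_t$ and $\mathcal F_t$, with radii $\delta_t$ and $\epsilon_t$, such that $a_t$ is within $\delta_t^2$ of an element of $\mathcal A_t$ and $f_t$ is within $\epsilon_t^2$ of an element of $\mathcal F_t$.

## 3 The Minimax Rate

Starting from $\delta_1^+=\delta_1$ and $\epsilon_M^+=\epsilon_M$, define

$$\delta_t^+=\delta_t+\delta_{t-1}\delta_{t-1}^+,\qquad \epsilon_t^+=\epsilon_t+\epsilon_{t+1}\epsilon_{t+1}^+ .$$

With empty maxima equal to zero, let

$$R=\frac1{\sqrt n}+\max_t(\delta_t\wedge\epsilon_t)^2+\max_{t<M}\min\Big\{(\delta_t\wedge\epsilon_{t+1})^2,\ \delta_t\epsilon_{t+1}(\delta_t^++\epsilon_{t+1}^+)\Big\}+\max_{u\ge s+2}\delta_s^2\epsilon_u^2 . \tag{4}$$

**Theorem 1** (Main Theorem). *Fix $M$, $\kappa$ and $\zeta\in(0,1/2)$. There are $C=C(M,\kappa,\zeta)$ and $c=c(M)>0$ such that the following hold for every $n$ and all radii in $[\rho_n,1]$.*

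*(i) For all state spaces and classes with these radii, there is an estimator such that $\Pr(|\hat\theta-\theta|>CR)\le\zeta$ under every law satisfying Assumptions 1 and 2.*

*(ii) There are finite state spaces and finite classes with these radii for which every estimator has $\Pr(|\hat\theta-\theta|\ge cR)\ge1/3$ under some law satisfying Assumptions 1 and 2. This law can be taken to be Markov, with correctly specified classes and propensities in $[1/20,2/5]$.*

The second result concerns the nuisances themselves. Put

$$\alpha_t=\delta_t+\max_{s<t}\delta_s^2,\qquad \beta_t=\epsilon_t+\max_{u>t}\epsilon_u^2 .$$

**Theorem 2** (Errors Propagate at Second Order). *In the sense of both parts of Theorem 1, the minimax rates for estimating $a_t$ and $f_t$ in $L^2$ are $\alpha_t$ and $\beta_t$.*

Theorem 2 explains the fourth-order term. A period strictly between $s$ and $u$ inherits uncertainty $\delta_s^2$ about its representer and $\epsilon_u^2$ about its regression, and these multiply. Substituting Theorem 2 into (2) is not enough for Theorem 1, since it leaves terms such as $\delta_t\epsilon_t$ and $\delta_t\epsilon_{t+1}$.

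Sections 4 to 6 prove the upper bounds, and Section 7 proves the lower bounds. Constants in $\lesssim$ depend only on $M,\kappa,\zeta$. Note that $\delta_t^+\lesssim\alpha_t$ and $\epsilon_t^+\lesssim\beta_t$. In the upper bounds we may take $n$ large, and a failure probability that is a fixed multiple of $\zeta$ suffices. Splitting the sample into a fixed number of parts only changes constants, so we write $n$ for the size of each part.

## 4 Automated Debiasing via Calibrated Forecasts

Regard $p=(\mu_1,\dots,\mu_M,k_0,\dots,k_M)$ as an element of the direct sum $\mathcal H$ of the corresponding $L^2$ spaces. Let $\mathcal K\subset\mathcal H$ be the closed convex set defined by the bounds in Assumption 1. For $\phi\in\mathcal H$, with components $\phi_t$ and $\phi_{t,t+1}$, put

$$\phi(Z)=\sum_{t=1}^MI_t\phi_t(S_t)+\sum_{t=0}^{M-1}I_t\phi_{t,t+1}(S_t,S_{t+1})+YI_M\phi_{M,M+1}(S_M).$$

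Then $\mathbb E\phi(Z)=\langle p,\phi\rangle$ and $\mathbb E\phi(Z)^2\lesssim\|\phi\|^2$.

We call $q=(\mu^q,k^q)\in\mathcal K$ a *forecast*. It defines operators

$$N_th(s)=\frac{\int k_t^q(s,s')h(s')\,\nu_{t+1}(ds')}{\mu_t^q(s)},\qquad N_t^\dagger u(s')=\frac{\int k_t^q(s,s')u(s)\,\nu_t(ds)}{\mu_{t+1}^q(s')},$$

which map $L^2$ to $L^\infty$ with norm at most $\kappa^2$. Its nuisances are $g_t=N_tg_{t+1}$ and $w_{t+1}=N_t^\dagger w_t$, where $w_0=g_{M+1}=1$. They are uniformly bounded.

Symbols $\mu_t,k_t$ without a superscript refer to the truth. Define the discrepancies

$$\Delta_t(u,h)=k_t(u,h)-\mu_t(u\,N_th),\qquad \Delta_t^\dagger(u,h)=k_t(u,h)-\mu_{t+1}(h\,N_t^\dagger u).$$

Each equals $\langle p-q,\phi\rangle$ for a vector $\phi$ determined by $q,u,h$, and

$$\|\phi\|\lesssim\|u\|\,\|h\|. \tag{5}$$

For $\Delta_t$, the nonzero components of $\phi$ are $u\otimes h$ and $-uN_th$, and $\langle q,\phi\rangle=0$.

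Reversing time exchanges $(a,w,x,\delta,N^\dagger)$ with $(f,g,y,\epsilon,N)$ and preserves these definitions. We call the reversed version of a statement its *mirror image*.

The vector $p$ cannot be estimated uniformly well. We instead seek forecasts whose discrepancies are small in directions that depend on the forecast itself.

### 4.1 Forecasting

A *run* has $n$ rounds. Each round produces $n^2$ forecasts and then reads one observation. We write $\operatorname{avg}$ for the average over all forecasts of the run. A *test* measurably assigns a vector $\phi(q)\in\mathcal H$ to each forecast, and may depend on earlier rounds.

**Lemma 3.** *For any finite family of tests with prior probabilities $\pi_\phi$, there is a forecaster with the following property. With probability $1-\zeta$, every test with $\operatorname{avg}\|\phi\|^2\le n$ satisfies*

$$|\operatorname{avg}\langle p-q,\phi\rangle|\lesssim\sqrt{\frac{\log(n/\pi_\phi)}{n}}\ \Big\{(\operatorname{avg}\|\phi\|^2)^{1/2}+n^{-2}\Big\}.$$

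**Proof.** Replace each test by its multiples $\pm2^j\phi$, for $n^{-2}\le2^j\le n^2$, and divide its prior probability equally among them. Let $\phi^c$ be $\phi$ clipped pointwise at $\pm1/\{4\kappa(2M+1)\}$.

Start with weights $W_\phi=\pi_\phi$. In a given round put $\Phi(q)=\sum W_\phi\phi^c(q)/\sum W_\phi$. From a fixed $q_1\in\mathcal K$, generate the forecasts by

$$q_{j+1}=\operatorname{Proj}_{\mathcal K}\{q_j+\Phi(q_j)/n\}.$$

Projection does not increase the distance to $p$, so

$$\|q_{j+1}-p\|^2\le\|q_j-p\|^2-\tfrac2n\langle p-q_j,\Phi(q_j)\rangle+O(n^{-2}).$$

Summing shows that the round's average of $\langle p-q_j,\Phi(q_j)\rangle$ is at most $C/n$.

On reading $Z_i$, multiply $W_\phi$ by $1+r_{\phi,i}$, where $r_{\phi,i}$ is the round's average of $\phi^c(q_j)(Z_i)-\langle q_j,\phi^c(q_j)\rangle$. We have $|r_{\phi,i}|\le1/2$. The conditional mean of the total weight grows by a factor of at most $1+C/n$ per round, so the final total has mean at most $e^C$.

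Let $\mathbb E_i$ be expectation given the past before $Z_i$, and put

$$V_\phi=\pi_\phi\prod_i\frac{(1+r_{\phi,i})^{-1}}{\mathbb E_i[(1+r_{\phi,i})^{-1}]}.$$

The sum of the $V_\phi$ has mean one. By Markov's inequality, with probability $1-\zeta$ we have $W_\phi V_\phi\lesssim1$ for all $\phi$. Since $(1+r)^{-1}\le1-r+2r^2$, this implies

$$\sum_i\mathbb E_i[r_{\phi,i}-2r_{\phi,i}^2]\le2\log(1/\pi_\phi)+C.$$

Also $|\langle p-q,\phi-\phi^c\rangle|\lesssim\|\phi\|^2$, and $\mathbb E_ir_{\phi,i}^2$ is at most a constant times the round's average of $\|\phi\|^2$.

For an original test put $\ell^2=\log(n/\pi_\phi)/n$. For each multiplier $\lambda$ in the grid we obtain

$$\lambda\operatorname{avg}\langle p-q,\phi\rangle\lesssim\lambda^2\operatorname{avg}\|\phi\|^2+\ell^2 .$$

If $\ell\le1$, take $|\lambda|$ within a factor two of $\ell/\{(\operatorname{avg}\|\phi\|^2)^{1/2}+n^{-2}\}$. If $\ell>1$, use Cauchy–Schwarz. ∎

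### 4.2 Sketching

The next device replaces a complicated vector by one of few candidates, without much changing its inner products in adaptively chosen directions.

Fix $1\le m\le n$, $L>0$ and a Hilbert space. A *probe* assigns a vector $e(q,U)$ of norm at most one to a forecast $q$ and an auxiliary random variable $U$. It may depend on earlier rounds.

Split the rounds into $m$ consecutive blocks whose lengths differ by at most one. After block $b$, draw one of its forecasts uniformly, draw a fresh $U$, and call the resulting vector $e_b$. Each $c\in\mathbb Z^m$ with $\sum c_b^2\le m$ defines a *sketch*, whose value during block $b$ is

$$\tilde v=Lm^{-1/2}\sum_{b'<b}c_{b'}e_{b'}.$$

**Lemma 4.** *There are at most $\exp(2m)$ sketches. For every $v$ with $\|v\|\le L$ there is a random $c$, with $c_b$ determined at the end of block $b$, such that $\|v-\tilde v\|\le L$ throughout and*

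$$\mathbb E\operatorname{avg}\mathbb E_U\langle v-\tilde v,e(q,U)\rangle^2\le8L^2/m.$$

**Proof.** The number of strings is at most $\exp(m)\{\sum_{j\in\mathbb Z}\exp(-j^2)\}^m\le\exp(2m)$.

Put $\gamma=L/\sqrt m$, and let $c_b$ be $\langle v-\tilde v,e_b\rangle/\gamma$ rounded toward zero. The update reduces $\|v-\tilde v\|^2$ by at least $\gamma^2c_b^2$. Hence $\sum c_b^2\le m$ and

$$\sum_b\langle v-\tilde v,e_b\rangle^2\le2\gamma^2\sum_b(c_b^2+1)\le4L^2.$$

Given everything before the draw, the mean of the $b$th summand is the average over block $b$. Each block contains at most a fraction $2/m$ of the forecasts. ∎

We call this the *true sketch* of $v$. The forecaster does not know it, and includes every sketch in its tests.

### 4.3 Tests and estimator

Fix $\eta\in[\rho_n,1]$. With a constant $C_0$ chosen in Section 5, put

$$\bar\alpha_t=C_0(\alpha_t+\eta+n^{-1/4}),\qquad\bar\beta_t=C_0(\beta_t+\eta+n^{-1/4}).$$

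Given pilots $\hat a,\hat f$, call a forecast *retained* if $\|w_t-\hat a_t\|\le2\bar\alpha_t$ and $\|g_t-\hat f_t\|\le2\bar\beta_t$ for all $t$. Let $\omega(q)$ be the indicator of retention.

The *atoms* are the following.

1. The constants $w_0$ and $g_{M+1}$.
2. For each class of radius $\delta<1$, the points of a minimal $\delta$-net, and the *links*. A link is the difference between points of minimal nets at scales $x$ and $2x$, where $x\in\{\delta/2,\delta/4,\dots\}$ and $x\ge\delta^2$.
3. For $1\le t<M$, the nuisance sketches $\tilde f_{t+1}=\hat f_{t+1}+\tilde v$, and their mirror images $\tilde a_t$. Here $m=\lceil n\eta^2\rceil$ and $L=\bar\beta_{t+1}$. The probe is $k_t^q(U,\cdot)/\{\kappa^2\mu_t^q(U)\}$ with $U\sim\nu_t$.

An *expression* is formed from atoms by at most $4M$ subtractions and applications of the operators $N_t,N_t^\dagger$. For each discrepancy of two expressions, with vector $\phi$ as in (5), include the tests

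$$\omega\phi\qquad\text{and}\qquad\phi^\sharp=\langle\tilde p-q,e\rangle e,\quad e=\phi/\|\phi\|.$$

Here $0/0=0$, and $\tilde p$ ranges over the sketches in $\mathcal H$ with probe $e$, $m=\lceil\sqrt n\rceil$ and $L=\sup_{\mathcal K}\|q\|$.

The prior first chooses the form of the test uniformly, including the scales of its links. There are $(\log n)^{O(1)}$ forms. It then chooses each net point, link and sketch uniformly.

**Algorithm 1** (Debiasing by calibrated forecasts).

1. Run the forecaster on one part of the sample, with $\omega\equiv1$ and without nuisance sketches. Let $(\hat a,\hat f)$ be the nuisances of a uniformly drawn forecast.
2. Run it on a second part, with all the tests.
3. Let $\mathbb A$ be the point mass at a uniformly drawn forecast of this run (*single version*), or the uniform distribution on its retained forecasts (*averaged version*; use any forecast if none is retained).
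4. Let $\hat\theta$ be the mean of $\mathbb A\psi(Z;w,g)$ over a third part.

We use $\mathbb A$ also for expectation under $\mathbb A$, and write $\operatorname{rms}X=(\mathbb AX^2)^{1/2}$.

A *true expression* is formed in the same way from the constants, the true $a_t,f_t$, and the nuisance sketches given by the true sketches of $a_t-\hat a_t$ and $f_t-\hat f_t$. Given a *floor* $\rho\in[\rho_n,1]$, its *level* $\ell(u)$ is the maximum of $\rho$, the radii of the nuisances it contains, and $\eta$ if it contains a sketch. A sketch contributes only $\eta$, whatever the radius of the nuisance it approximates. Put $\|u\|_+=\|u\|+\ell(u)$.

Call $\mathbb A$ *calibrated with floor $\rho$* if, for all true expressions $u,h$,

$$|\mathbb A\Delta_t(u,h)|\lesssim\{\ell(u)+\ell(h)\}\operatorname{rms}(\|u\|_+\|h\|_+), \tag{6}$$

$$\operatorname{rms}\|N_t(f_{t+1}-\tilde f_{t+1})\|\lesssim\bar\beta_{t+1}/(\sqrt n\,\eta), \tag{7}$$

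and the mirror images hold. Condition (7) is omitted in the first run. Raising the floor preserves calibration.

**Lemma 5.** *Consider the first run, or the second run given pilots with $\|\hat a_t-a_t\|\le\bar\alpha_t$ and $\|\hat f_t-f_t\|\le\bar\beta_t$. With probability $1-\zeta$:*

*(i) all but a fraction $\zeta$ of the forecasts are, as point masses, calibrated with floor $n^{-1/4}$;*

*(ii) if at least half are retained, the uniform distribution on those is calibrated with floor $\rho_n$.*

*For expressions without nuisance sketches, the constants do not depend on $C_0$.*

**Proof.** Condition (7) follows from Lemma 4 and Markov's inequality. There are boundedly many true expressions, so for (6) we may fix $u,h$.

Approximate each nuisance by an element of its class, and that element by its nearest points in the successive nets. A nuisance of radius $\delta<1$ becomes a net point, plus a link of norm at most $3x$ at each scale $x$, plus a remainder of norm at most $3\delta^2$. A nuisance of radius $1$ is all remainder.

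By linearity $u=\sum_ju_j$. Here $u_0$ collects the constants, net points and sketches, and each other term is the image of one link or remainder. Assign weights and levels

$$(\lambda_j,\ell_j)=(1,\ell(u)),\qquad \big(x/\delta,\ \rho+\sqrt{\log\mathcal N(x)/n}\big),\qquad(\delta,1)$$

to $u_0$, to a link, and to a remainder, respectively. By (3),

$$\|u_j\|\lesssim\lambda_j\|u\|_+,\qquad\lambda_j\|u\|_+\ge1/n,\qquad\sum\lambda_j\lesssim1,\qquad\sum\lambda_j\ell_j\lesssim\ell(u).$$

Decompose $h=\sum_lh_l$ likewise, with $(\lambda_l',\ell_l')$, and let $\phi_{jl}$ represent the discrepancy of $(u_j,h_l)$. If a remainder is involved, then $\ell_j+\ell_l'\ge1$ and the bounds below follow from Cauchy–Schwarz. Otherwise the corresponding tests belong to the family.

For (ii), Lemma 3 applied to $\omega\phi_{jl}$ gives

$$|\mathbb A\langle p-q,\phi_{jl}\rangle|\lesssim(\ell_j+\ell_l')\lambda_j\lambda_l'\operatorname{rms}(\|u\|_+\|h\|_+).$$

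Summing proves (6).

For (i), let $e=\phi_{jl}/\|\phi_{jl}\|$, and let $\tilde p$ be the true sketch of $p$ for this probe. Put

$$A_{jl}=\langle p-q,e\rangle,\qquad\tilde A=\langle\tilde p-q,e\rangle,\qquad s_{jl}^2=\operatorname{avg}(A_{jl}-\tilde A)^2 .$$

Lemma 4 gives $\mathbb Es_{jl}\lesssim n^{-1/4}$. Lemma 3 holds simultaneously over all sketches, so it applies to $\phi_{jl}^\sharp=\tilde Ae$. Thus

$$\operatorname{avg}\tilde A^2=\operatorname{avg}A_{jl}\tilde A+\operatorname{avg}(\tilde A-A_{jl})\tilde A\lesssim(\ell_j+\ell_l'+s_{jl})\{(\operatorname{avg}\tilde A^2)^{1/2}+n^{-2}\}.$$

It follows that $\operatorname{avg}|A_{jl}|\lesssim\ell_j+\ell_l'+s_{jl}$. Markov's inequality for $\sum\lambda_j\lambda_l's_{jl}$ now gives, with the required probability,

$$\operatorname{avg}\sum_{j,l}\lambda_j\lambda_l'|A_{jl}|\lesssim\ell(u)+\ell(h).$$

By (5), the discrepancy of $(u,h)$ is at most a constant times $\|u\|_+\|h\|_+\sum\lambda_j\lambda_l'|A_{jl}|$. Markov's inequality over forecasts finishes the proof. ∎

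## 5 Recursive Riesz Estimation with Second-Order Propagation

**Lemma 6.** *Let $\mathbb A$ be calibrated with floor $\rho$. Suppose that $\|x_s\|\le X_s$ on its support, where $X_s\ge\delta_s$. For true expressions $h$ of the appropriate period, formed with at most $3M$ operations,*

$$|\mathbb A\mu_t(x_th)|\lesssim\Big\{\ell(h)+\sum_{s<t}\delta_sX_s\Big\}\operatorname{rms}\|h\|_+,$$

$$|\mathbb Ak_t(x_t,h)|\lesssim\Big\{\ell(h)+\sum_{s\le t}\delta_sX_s\Big\}\operatorname{rms}\|h\|_+ .$$

*Consequently $\operatorname{rms}\|x_t\|_+\lesssim\delta_t+\rho+\sum_{s<t}\delta_sX_s$. The mirror images also hold.*

**Proof.** By (1) and the definitions,

$$\mu_t(x_th)=\Delta_{t-1}^\dagger(w_{t-1},h)+k_{t-1}(x_{t-1},h),$$

$$k_t(x_t,h)=\Delta_t(x_t,h)+\mu_t(x_t\,N_th).$$

By (6), the averages of these two discrepancies are at most constants times $\ell(h)\operatorname{rms}\|h\|_+$ and $\{\ell(h)+\delta_tX_t\}\operatorname{rms}\|h\|_+$. Applying $N_t$ preserves the level and multiplies the norm by at most $\kappa^2$. Iterate down to $x_0=0$. For the last claim, take $h=x_t$ and use $\mu_t\ge\kappa^{-1}$. ∎

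For a point mass we may take $X_s=\|x_s\|_+$. Induction then gives

$$\|x_t\|_+\lesssim\alpha_t+\rho,\qquad\|y_t\|_+\lesssim\beta_t+\rho. \tag{8}$$

No nuisance sketch is used here, so we can choose $C_0\ge1$ larger than the constants in (8) for both runs.

The pilots then meet the hypothesis of Lemma 5 with probability at least $1-2\zeta$. In the second run every calibrated forecast is retained, so part (ii) applies. Retained forecasts satisfy $\|x_t\|\le3\bar\alpha_t$ and $\|y_t\|\le3\bar\beta_t$. We work on this event from now on.

**Proof of the upper bound in Theorem 2.** Use the averaged version with $\eta=n^{-1/4}$ and floor $\rho_n$. Lemma 6 gives

$$\|\mathbb Aw_t-a_t\|\lesssim\delta_t+\sum_{s<t}\delta_s(\alpha_s+n^{-1/4})\lesssim\alpha_t,$$

because $\delta_sn^{-1/4}\le\delta_s^2+n^{-1/2}$. The mirror image treats $\mathbb Ag_t$. ∎

## 6 Bounding the Mixed Bias

We cut the horizon into a part with moderately simple representers and a part with moderately simple regressions.

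**Lemma 7.** *Suppose that each of the three maxima in (4) is at most $\eta_0^2\le1$. Let $r\in\{0,\dots,M\}$ be largest such that $\delta_s^2\le\eta_0$ for all $s\le r$. Then $\epsilon_u^2\le\eta_0$ for all $u>r$. If $r<M$, then also $\epsilon_{r+1}\le\eta_0$.*

**Proof.** Let $r<M$, so that $\delta_{r+1}\ge\delta_{r+1}^2>\eta_0$. The first maximum gives $\epsilon_{r+1}\le\eta_0$. If $\epsilon_{r+2}>\eta_0$, the second gives $\delta_{r+1}^2\epsilon_{r+2}\le\eta_0^2$, which is impossible. The third gives $\epsilon_u^2\le\eta_0$ for $u\ge r+3$. ∎

Let $B_t=\mu_t(x_ty_t)-k_t(x_t,y_{t+1})$, with mirror image $B_t^\dagger=\mu_t(x_ty_t)-k_{t-1}(x_{t-1},y_t)$. By (2),

$$B=\sum_{t\le r}B_t+\sum_{t>r}B_t^\dagger+k_r(x_r,y_{r+1}). \tag{9}$$

Set $\tilde f_{M+1}=G_{M+1}=1$ and $z_{M+1}=0$, and define

$$G_t=N_t\tilde f_{t+1},\qquad z_t=f_t-G_t,\qquad d_t=N_t(f_{t+1}-\tilde f_{t+1}).$$

With floor $\eta$, the level of $G_t$ is $\eta$ and that of $z_t$ is $\epsilon_t\vee\eta$. Neither depends on $\epsilon_{t+1}$, which is the purpose of sketching.

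Since $y_t-N_ty_{t+1}=f_t-N_tf_{t+1}=z_t-d_t$, equation (1) gives

$$B_t=\Delta_t(x_t,g_{t+1}), \tag{10}$$

$$B_t=\mu_t(x_tz_t)-\mu_t(x_td_t)-\Delta_t(x_t,y_{t+1}), \tag{11}$$

$$\mu_t(z_t^2)=\Delta_t(z_t,f_{t+1})+\mu_t(z_td_t). \tag{12}$$

**Proof of Theorem 1(i).** We may assume $R<1$. Use the single version with $\eta=\sqrt R\ge n^{-1/4}$. Take the floor and $\eta_0$ equal to $\eta$, and assume that the drawn forecast is calibrated.

By (7), $\|d_t\|\lesssim\eta(\beta_{t+1}+\eta)$ for $t<M$, and $d_M=0$. Substitute $f_{t+1}=G_{t+1}+z_{t+1}$ in (12) and apply (6). This gives $\|z_t\|_+\lesssim\epsilon_t+\eta+\epsilon_{t+1}\|z_{t+1}\|_+$, where the last term is absent at $t=M$. Hence

$$\|z_t\|_+\lesssim\epsilon_t^++\eta. \tag{13}$$

For $s\le r$, (8) gives $\|x_s\|_+\lesssim\delta_s+\eta$. Therefore the sums in Lemma 6 are $O(\eta)$ whenever $t\le r$.

*The last term of (9).* It vanishes if $r\in\{0,M\}$. Otherwise Lemma 7 and (8) show that $y_{r+1}$ has level $\eta$ and norm $O(\eta)$. By Lemma 6 the term is $O(\eta^2)$.

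*Periods $t\le r$ with $\delta_t\le\eta$.* Equations (10) and (6) give $|B_t|\lesssim\eta^2$.

*Periods $t\le r$ with $\delta_t>\eta$.* Here $\epsilon_t\le\eta$, so $z_t$ has level $\eta$. If $t=M$, then (11), (13) and Lemma 6 give $|B_M|\lesssim\eta^2$. If $t<M$, the first two terms in (11) satisfy

$$|\mu_t(x_tz_t)|\lesssim\eta(\eta+\epsilon_{t+1}\epsilon_{t+1}^+),\qquad|\mu_t(x_td_t)|\lesssim\delta_t\eta(\beta_{t+1}+\eta).$$

For the third, write $y_{t+1}=z_{t+1}+(G_{t+1}-g_{t+1})$. The term in parentheses has level $\eta$, and norm $O(\beta_{t+1}+\eta)$ by (8) and (13). Thus (6) gives

$$|\Delta_t(x_t,y_{t+1})|\lesssim(\delta_t+\epsilon_{t+1})\delta_t(\epsilon_{t+1}^++\eta)+\delta_t^2(\beta_{t+1}+\eta).$$

Combining these bounds,

$$|B_t|\lesssim\eta^2+\delta_t^2(\beta_{t+1}+\eta)+\delta_t\epsilon_{t+1}(\epsilon_{t+1}^++\eta). \tag{14}$$

We have $\delta_t^2\eta\le\eta^2$ because $t\le r$, and $\delta_t^2\epsilon_u^2\le\eta^2$ for $u\ge t+2$ by (4). There are two cases.

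- If $\epsilon_{t+1}\le\eta$, the second term of (14) is $O(\eta^2)$, and the third is at most a constant times the second.
- If $\epsilon_{t+1}>\eta$, then $(\delta_t\wedge\epsilon_{t+1})^2>\eta^2$. So (4) forces $\delta_t\epsilon_{t+1}(\delta_t^++\epsilon_{t+1}^+)\le\eta^2$, which bounds the remaining terms.

Thus $|B_t|\lesssim\eta^2$ for all $t\le r$. Lemma 7 allows the mirror argument for $B_t^\dagger$, $t>r$. Hence $|B|\lesssim R$. The moment is bounded, so its mean over the independent third part adds $O(n^{-1/2})$ with probability $1-\zeta$. ∎

## 7 Lower Bounds

### 7.1 From weighted graphs to trajectories

Consider a layered graph with a source in layer $0$ and a sink in layer $M+1$. Each layer $1\le t\le M$ has three *visible* nodes $\mathsf i_t,\mathsf v_t,\mathsf o_t$ and one *hidden* node $\mathsf h_t$, which has a level $\ell_t\in[0,1]$.

Let $E_t$ be the matrix of edge weights from layer $t$ to layer $t+1$, with entries in $[-1,1]$. The *prefix* and *suffix* of a node in layer $t$ are its entries in $E_0\cdots E_{t-1}$ and $E_t\cdots E_M$. The *value* of the graph is $E_0\cdots E_M$.

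Call the graph *admissible* if:

- the absolute weight of an edge touching a hidden node is at most the largest level of its hidden endpoints;
- the prefix of $\mathsf h_t$ vanishes unless $\ell_t\le\delta_t$;
- the suffix of $\mathsf h_t$ vanishes unless $\ell_t\le\epsilon_t$.

Its *null graph* is obtained by deleting all edges that touch hidden nodes.

**Lemma 8.** *There is $\gamma=\gamma(M)>0$ with the following property. For every admissible graph there are finite classes with the prescribed radii, and two priors on laws as in Theorem 1(ii), whose $n$-sample mixtures are within total variation $1/4$. Under the first prior,*

$$\theta=\tfrac12(1+\gamma^{M+1}E_0\cdots E_M),$$

$$a_t=10(1+\gamma^tE_0\cdots E_{t-1}v_t),\qquad f_t=\tfrac12(1+\gamma^{M+1-t}v_t^\top E_t\cdots E_M),$$

*where $v_t$ is a vector of four orthonormal functions whose visible entries are fixed. Under the second prior the same formulas hold for the null graph.*

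**Proof.** *Base states.* Let $J_t=\max\{1,\lfloor e^{n\ell_t^2}/2\rfloor\}$, so that $J_t\ge e^{n\ell_t^2}/4$. The base state lies in $\{\pm1\}^{3+J_t}$, with the uniform reference measure. The vector $v_t$ consists of the first three coordinates and one further coordinate $j_t$. The prior draws the $j_t$ independently and uniformly.

With $v_0=v_{M+1}=1$, put

$$P_t(s,s')=1+\gamma v_t(s)^\top E_tv_{t+1}(s'),\qquad b_t=1+\gamma^tE_0\cdots E_{t-1}v_t.$$

The initial density is $P_0$. For $1\le t<M$, the treated transition density is $P_t$, which is doubly stochastic. If $I_M=1$, the outcome is Bernoulli with mean $P_M/2$. Otherwise it is zero.

The formulas for $\theta$ and $f_t$ follow from orthonormality. Moreover, $b_t$ is the density of the base state under the intervention, and $|b_t-1|\le16\gamma$.

*Treatments.* In period 1 use the propensity $1/(10P_0)$. In later periods add a label $l\in\{1,2,3\}$ to the state, with propensities $\pi=(1/20,1/5,2/5)$. Let $\xi(x)\in\mathbb R^3$ solve

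$$\sum_l\xi_l=1,\qquad\sum_l\xi_l/\pi_l=10,\qquad\sum_l\xi_l\pi_l=x/5 .$$

It is affine in $x$, and $\xi(1)=(8,7,6)/21$. So $\xi_l(x)\ge1/4$ for $x$ near one.

The density of the next state $(s',l)$ does not depend on the current label. It is

$$P_t(s,s')\,\xi_l\big(1/P_t(s,s')\big)\quad\text{if }I_t=1,$$

$$\frac19\Big\{\frac{\xi_l(1/b_{t+1}(s'))}{\pi_l}-\xi_l(1)\Big\}\quad\text{if }I_t=0 .$$

Both are positive probability densities for small $\gamma$.

Suppose that the treated mass in period $t$ has constant base density $1/10$, as it does for $t=1$. The map $P\mapsto P\xi_l(1/P)$ is affine. Therefore the treated mass in period $t+1$ has density $\xi_l(1/b_{t+1})/10$, whose base density is again $1/10$. The interventional density is $b_{t+1}\xi_l(1/b_{t+1})$. Their ratio is $a_{t+1}=10b_{t+1}$.

Thus no nuisance depends on the labels. Let the classes consist of the nuisances that occur for the two graphs. A class has at most two elements if the relevant prefix or suffix vanishes, and at most $2J_t$ otherwise. Admissibility gives the prescribed radii.

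*Hiding the labels.* For each period $t\ge2$, let the prior draw a uniform partition of $\{1,\dots,3K\}$ into three equal parts. Replace the label $l$ by a uniform point of the $l$th part. For each partition the law is Markov and satisfies Assumption 1 with $\kappa=20$.

Given any labels, $n$ such points are uniform over distinct tuples unless they collide. Up to total variation $O(Mn^2/K)$, they are therefore uniform and independent of the other observations. Taking $K$ large, we may erase the labels.

*Hiding the coordinates.* With labels erased, the process has the following transitions.

- After an untreated step, the base state is uniform and is treated with probability $4/45$.
- After a treated step, the density of $(s',I_{t+1})$ is $1/5$ if $I_{t+1}=1$, and $P_t(s,s')-1/5$ otherwise.
- The initial step has the same form, with $1/10$ in place of $1/5$.

For $t<M$, the matrix $E_t$ thus enters the likelihood only when $I_t=1$ and $I_{t+1}=0$. The matrix $E_M$ enters only when $I_M=1$. Given the treatments, each layer occurs in at most one nonconstant factor. Integrating out a hidden coordinate therefore deletes exactly the edges that touch it.

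Let $L_j$ be the likelihood ratio of the law with indices $j=(j_t)$ to the null law. Suppose that $j$ and $j'$ agree exactly on the set $D$ of layers. Under the null law, $\mathbb E[L_jL_{j'}]=\mathbb E[L_D^2]$, where $L_D$ keeps only the hidden nodes in $D$. Admissibility gives $|L_D-1|\le C\gamma\max_{t\in D}\ell_t$, and $\mathbb EL_D=1$.

For small $\gamma$, the $\chi^2$ divergence of the $n$-sample mixture from the null is therefore at most

$$\sum_{D\ne\emptyset}\Big(\prod_{t\in D}J_t^{-1}\Big)\Big\{\exp\big(C^2\gamma^2n\max_{t\in D}\ell_t^2\big)-1\Big\}\le2^{M+2}C^2\gamma^2 .$$

The last step uses $e^{-x}(e^{\lambda x}-1)\le\lambda$ for $x\ge0$ and $\lambda\in[0,1]$. Taking $\gamma$ small proves the lemma. ∎

### 7.2 Graphs for the terms of the rate

**Proof of Theorem 1(ii).** It suffices to treat each term of (4) separately. Two Bernoulli outcome laws with trivial states give $n^{-1/2}$.

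For the other terms we give admissible graphs whose null graphs have value zero. By Lemma 8, every estimator then errs by at least a constant times the absolute value of the graph, with probability at least $3/8$ under some law.

Write $\mathsf i_0$ for the source and $\mathsf o_{M+1}$ for the sink. Every graph contains the paths $\mathsf i_0\to\cdots\to\mathsf i_M$ and $\mathsf o_1\to\cdots\to\mathsf o_{M+1}$, with unit weights. Unspecified weights and levels are zero.

*The same period.* Let $\ell_t=\delta_t\wedge\epsilon_t$. Add $\mathsf i_{t-1}\to\mathsf h_t\to\mathsf o_{t+1}$ with both weights $\ell_t$. The value is $\ell_t^2$.

*Distant periods.* Let $u\ge s+2$, $\ell_s=\delta=\delta_s$ and $\ell_u=\epsilon=\epsilon_u$. Add the path

$$\mathsf i_{s-1}\xrightarrow{\delta}\mathsf h_s\xrightarrow{\delta}\mathsf v_{s+1}\xrightarrow{1}\cdots\xrightarrow{1}\mathsf v_{u-1}\xrightarrow{\epsilon}\mathsf h_u\xrightarrow{\epsilon}\mathsf o_{u+1}.$$

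Add also $\mathsf h_s\to\mathsf o_{s+1}$ with weight $-\delta\epsilon^2$, and $\mathsf i_{u-1}\to\mathsf h_u$ with weight $-\delta^2\epsilon$. These cancel the suffix of $\mathsf h_s$ and the prefix of $\mathsf h_u$. The graph is admissible and has value $-\delta^2\epsilon^2$.

*Adjacent periods.* Fix $t<M$. Let $\ell_s=\delta_s$ for $s\le t$, and $\ell_u=\epsilon_u$ for $u>t$.

Give weight $\delta_s$ to $\mathsf i_{s-1}\to\mathsf h_s$ for $s\le t$, and to $\mathsf h_s\to\mathsf h_{s+1}$ for $s<t$. Give weight $\epsilon_u$ to $\mathsf h_u\to\mathsf o_{u+1}$ for $u>t$, and to $\mathsf h_{u-1}\to\mathsf h_u$ for $u>t+1$. The prefix of $\mathsf h_t$ is then $\delta^+=\delta_t^+$, and the suffix of $\mathsf h_{t+1}$ is $\epsilon^+=\epsilon_{t+1}^+$.

Put $\lambda=\min\{\delta_t\vee\epsilon_{t+1},\ \delta_t/\epsilon^+,\ \epsilon_{t+1}/\delta^+\}$, and add

$$\mathsf h_t\xrightarrow{\lambda}\mathsf h_{t+1},\qquad\mathsf h_t\xrightarrow{-\lambda\epsilon^+}\mathsf o_{t+1},\qquad\mathsf i_t\xrightarrow{-\lambda\delta^+}\mathsf h_{t+1}.$$

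All hidden suffixes up to period $t$ vanish, as do all hidden prefixes after it. The graph is admissible. Its value is $-\lambda\delta^+\epsilon^+$, and

$$\lambda\delta^+\epsilon^+\ge\min\Big\{\tfrac12\delta_t\epsilon_{t+1}(\delta^++\epsilon^+),\ \delta_t^2,\ \epsilon_{t+1}^2\Big\}.\qquad∎$$

**Proof of the lower bound in Theorem 2.** The edge $\mathsf i_{t-1}\to\mathsf h_t$, with weight and level $\delta_t$, separates $a_t$ from its null value by $10\gamma^t\delta_t$. For $s<t$, the path

$$\mathsf i_{s-1}\xrightarrow{\delta_s}\mathsf h_s\xrightarrow{\delta_s}\mathsf v_{s+1}\xrightarrow{1}\cdots\xrightarrow{1}\mathsf v_t,$$

with $\ell_s=\delta_s$, separates it by $10\gamma^t\delta_s^2$. Both graphs are admissible, so Lemma 8 applies. The reversed graphs treat $f_t$. ∎

**Remark 1** (The bound on transitions is needed). Let $s\le u$, $\rho=\delta_s\wedge\epsilon_u$ and $n'=\lfloor n\rho^2\rfloor\ge3$. Apply the construction with sample size $n'$, radius one for $a_s$ and $f_u$, and minimal radii otherwise. The two values of $\theta$ differ by a constant.

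Place this process on an isolated subpopulation of mass $n'/(10n)$. With probability at least $0.9$, it receives at most $n'$ observations. The classes have the original radii, and the effects differ by a constant times $\rho^2$. Positivity and the bounds on $\mu_t$ are preserved, but $k_t$ is now of order $\rho^{-2}$. So without the bound on $k_t$, every pair $s\le u$ can interact at second order.

## 8 Inference

Let $R^*$ be obtained from (4) by deleting $n^{-1/2}$ and replacing $\delta_t^++\epsilon_{t+1}^+$ with $\alpha_t+\beta_{t+1}$. Then $R\asymp n^{-1/2}+R^*$ when $M\le3$, and in every case in the table of Section 1. In general $R^*$ can be larger.

Split the sample in half. Perform steps 1 to 3 of the averaged version of Algorithm 1 on each half, and evaluate the resulting moment on the other half. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of these $n$ values.

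**Theorem 9** (Inference). *Suppose that Assumptions 1 and 2 hold, all radii tend to zero, $\sqrt nR^*\to0$, and $\operatorname{Var}\psi(Z;a,f)$ is bounded away from zero. There are choices of $\eta$ and $\zeta$, depending only on $n,M,\kappa$ and the radii, such that uniformly over the model*

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(Z_i;a,f)-\theta\}+o_P(1),$$

$$\Pr\big(|\hat\theta-\theta|\le z_{0.975}\,\hat\sigma/\sqrt n\big)\to0.95,$$

*where $z_{0.975}$ is the standard normal quantile.*

The influence function is that of [5], which is efficient in the Markov model [14].

**Proof.** First fix $\zeta$. Put

$$\eta_0=\sqrt{R^*},\qquad\Lambda=(n^{-1/4}/\eta_0)^{1/5}\to\infty,\qquad\eta=n^{-1/4}/\Lambda=\Lambda^4\eta_0,$$

and use floor $\eta$. The proof of Lemma 7 applies to $R^*$, since $\alpha_t\ge\delta_t$. Let $r$ be the resulting cut.

For $s\le r$ we have $\delta_s\bar\alpha_s\lesssim\eta_0+n^{-1/2}\lesssim\eta$, and the mirror bound holds after $r$. The relevant sums in Lemma 6 are thus $O(\eta)$.

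Consequently $\operatorname{rms}\|x_t\|_+\lesssim\eta$ if $t\le r$ and $\delta_t\le\eta$, and $\operatorname{rms}\|y_{r+1}\|_+\lesssim\eta$ if $r<M$. As in Section 6, the averages of these $B_t$ and of the last term in (9) are $O(\eta^2)$.

Now let $t\le r$ and $\delta_t>\eta$, so that $\epsilon_t\le\eta$. If $t=M$, then (11), (12) and Lemma 6 give $|\mathbb AB_M|\lesssim\eta^2$. Otherwise substitute $f_{t+1}=g_{t+1}+y_{t+1}$ in (12). Since $1/(\sqrt n\eta)=\Lambda^2\eta$,$$\operatorname{rms}\|z_t\|_+\lesssim\eta+(\epsilon_{t+1}+\Lambda^2\eta)\bar\beta_{t+1}.$$

On retained forecasts, $\|x_t\|_+\lesssim\bar\alpha_t\lesssim\Lambda\delta_t$ and $\|y_{t+1}\|_+\lesssim\bar\beta_{t+1}\lesssim\Lambda(\beta_{t+1}+\eta)$. Equation (11), calibration and Lemma 6 yield

$$|\mathbb AB_t|\lesssim\eta^2+(\delta_t+\epsilon_{t+1}+\Lambda^2\eta)\bar\alpha_t\bar\beta_{t+1}\lesssim\eta^2+\Lambda^4\,\delta_t(\delta_t+\epsilon_{t+1})(\beta_{t+1}+\eta).$$

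If $\epsilon_{t+1}\le\eta$, the factor multiplying $\Lambda^4$ is $O(\eta_0\eta)$. If $\epsilon_{t+1}>\eta$, the definition of $R^*$ makes it $O(\eta_0^2)$. In both cases $|\mathbb AB_t|\lesssim\eta^2$. Together with the mirror image, this gives

$$|\mathbb AB|\lesssim n^{-1/2}\Lambda^{-2}.$$

The estimated moment is uniformly bounded, and

$$\|\mathbb A\psi(\cdot;w,g)-\psi(\cdot;a,f)\|_{L^2(P)}\lesssim\sum_t(\bar\alpha_t+\bar\beta_t)\to0 .$$

Both bounds hold uniformly over the model with probability $1-O(\zeta)$. Let $\zeta\to0$ slowly enough that they remain $o(n^{-1/2})$ and $o(1)$.

Conditionally on each training half, Chebyshev's inequality gives the stated expansion and the consistency of $\hat\sigma^2$. The Berry–Esseen theorem gives the coverage. ∎

## References

[1] S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*, 2023.

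[2] J. Bradic, V. Chernozhukov, W. K. Newey, and Y. Zhu. Minimax semiparametric learning with approximate sparsity. *arXiv:1912.12213*, 2019.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[4] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

[5] V. Chernozhukov, W. Newey, R. Singh, and V. Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. *arXiv:2203.13887*, version of June 2023.

[6] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. In *STOC*, 2021.

[7] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. *arXiv:2607.21541*, 2026.

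[8] Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. *arXiv:2606.06368*, 2026.

[9] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[10] D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49(6), 2021.

[11] H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. *arXiv:2609.07997*, 2026.

[12] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*, 2024.

[13] J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *arXiv:2402.14264*, 2024.

[14] N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21, 2020.

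[15] A. R. Luedtke, O. Sofrygin, M. J. van der Laan, and M. Carone. Sequential double robustness in right-censored longitudinal models. *arXiv:1705.02459*, 2017.

[16] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *arXiv:0805.3040*, 2008.

[17] A. Rotnitzky, J. Robins, and L. Babino. On the multiply robust estimation of the mean of the g-functional. *arXiv:1705.08582*, 2017.

[18] W. Rutgers and R. Singh. Generated outcomes as generated regressors: Equivalences in recursive causal estimation. *arXiv:2606.29009*, 2026.

[19] D. Viviano and J. Bradic. Dynamic covariate balancing. *arXiv:2103.01280*, 2021.

[20] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[22] B. H. Zhang et al. Expected variational inequalities. In *ICML*, 2025.
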